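\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{A High-order Tuner with Optimal Acceleration\\ for Time-Varying Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners add momentum to gradient-based parameter estimation. They are known to be stable when the regressors vary and accelerated when the regressors are constant. We determine how much acceleration is possible when the regressors vary. Suppose that their Gram matrices have condition number $\kappa$ and fluctuate arbitrarily, within a factor $\chi$, around an unknown reference that drifts at relative rate $\rho$. Up to logarithmic factors, the optimal number of gradient steps per digit of accuracy is
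\[
\kappa^{1/\alpha}+\kappa\rho^{\alpha-1},\qquad \alpha=1+\frac4\pi\arctan\frac1{\sqrt\chi}.
\]
An explicit tuner of polylogarithmic order attains this rate, and no first-order method, even a randomized one, improves on it. The upper bound follows from a general theorem that needs no reference matrix. It expresses the rate through the norm of the Hilbert transform in the metric defined by the regressors, and it allows arbitrary measurement noise. We also show that for $\chi>1$ no time-invariant linear tuner of bounded order gains more than a constant factor over gradient descent.
\end{abstract}

\section{Introduction}
Adaptive control, adaptive filtering and online learning all estimate unknown parameters from a stream of data, most often by following the gradient of the current prediction error \cite{GS}. Gradient updates are cheap, but they need a number of steps proportional to the condition number $\kappa$ of the data. For a fixed loss, momentum reduces this number to order $\sqrt\kappa$, which is optimal \cite{Polyak,Nesterov}. In real-time problems the regressors change at every step, and the loss changes with them.

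High-order tuners (HT), which go back to Morse \cite{Morse}, bring momentum into this setting. Gaudio et al.\ \cite{Gaudio} gave a discrete-time HT that is stable for arbitrary regressors. They also proved an accelerated rate for constant regressors, using gains outside the range of their stability theorem. McDonald, Cui, Gaudio and Annaswamy \cite{MCGA} studied the same tuner under noise, and listed accelerated convergence with time-varying regressors as an open problem. Cui and Annaswamy \cite{Cui} proved exponential convergence under persistent excitation and illustrated acceleration by simulation.

Neighboring fields give partial answers. Acceleration is possible for independent, identically distributed regressors \cite{Jain}. In distributed optimization it is possible when the network changes rarely \cite{Rogozin}, and impossible when it changes arbitrarily \cite{Kovalev}; see also \cite{Metelev}. Conjugate gradients tolerate small variations of the preconditioner \cite{GolubYe} but not arbitrary ones \cite{Knyazev}. Under relative gradient errors, the rate $\sqrt\kappa$ survives errors that are polynomially small in $\kappa$ \cite{Vasin1}, and is lost by linear-span methods once the error is much larger than $1/\log\kappa$ \cite{Vasin2}. These results do not determine the rate for regressors that vary quickly, by a large factor, and with no statistical model or fixed nominal value.

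Our tools come from robust control and harmonic analysis. The tuner implements Bode's constant-phase loop \cite{Bode} by Oustaloup's cascade of first-order filters \cite{Oustaloup}. Several momentum time scales have also been combined in machine learning \cite{Lucas}. The stability proof is a multiplier and homotopy argument of the kind used in \cite{MR,LRP}. Its multiplier is built from the Hilbert transform in time, a device known from parabolic equations \cite{Kaplan} and from the phase theory of nonlinear systems \cite{Chen}. The lower bound combines Nesterov's chain \cite{Nesterov}, a moving bottleneck as in \cite{Kovalev}, the Helson--Szeg\H{o} estimate \cite{HS}, and a random rotation in the spirit of \cite{Chewi}. The exponent that emerges has the form familiar from polynomial iterations on a sector \cite{Beckermann}.

The main contribution is an answer to the question of \cite{MCGA} with matching upper and lower bounds. We measure the variation of the regressors by a \emph{distortion} $\chi$, which bounds fluctuations of arbitrary speed, and a \emph{drift} $\rho$, which bounds the speed of changes of arbitrary size. Theorems \ref{thm:rate} and \ref{thm:lower} show that, up to logarithmic factors, the optimal number of steps per digit is
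\begin{equation}\label{eq:K}
K=\kappa^{1/\alpha}+\kappa\rho^{\alpha-1},\qquad \alpha=1+\frac4\pi\arctan\frac1{\sqrt\chi}.
\end{equation}
For example, $K=\sqrt\kappa+\kappa\rho$ when $\chi=1$, and $K=\kappa^{3/5}+\kappa\rho^{2/3}$ when $\chi=3$. Thus no fixed level of adversarial fluctuation destroys acceleration, while drift limits the gain to a factor $\rho^{1-\alpha}$. The underlying result, Theorem \ref{thm:main}, applies to each regressor sequence individually and allows noise. It also gives acceleration whenever the Gram matrices satisfy Muckenhoupt's condition in time.

Section \ref{sec:problem} states the problem and Section \ref{sec:HT} the algorithm. Section \ref{sec:stability} proves stability and convergence, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes. Two lemmas are proved in the Appendix.

\section{Problem Statement and Preliminaries}\label{sec:problem}
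Consider the linear regression model and loss
\begin{equation}\label{eq:model}
y_{k+1}=\phi_k^\top\theta^*+\eta_{k+1},\qquad L_{k+1}(\theta)=\tfrac12\norm{\phi_k^\top\theta-y_{k+1}}^2,
\end{equation}
where $\theta^*\in\R^N$ is unknown, $\phi_k\in\R^{N\times m}$, and $\eta_{k+1}\in\R^m$ is noise. For a scalar output, the columns of $\phi_k$ are the regressors in the $k$th window of $m$ samples. The gradient is then accumulated over the window at cost $O(N)$ per sample.

As in \cite{Gaudio,MCGA} we allow a regularization gain $\mu\ge0$. With $\tilde\theta_k=\theta_k-\theta^*$, the measured gradient is
\begin{equation}\label{eq:g}
g_k=\nabla L_{k+1}(\theta_k)+\mu(\theta_k-\theta_0)=H_k\tilde\theta_k-d_k,
\end{equation}
where $H_k=\phi_k\phi_k^\top+\mu I$ and $d_k=\phi_k\eta_{k+1}+\mu\tilde\theta_0$. We assume
\begin{equation}\label{eq:PE}
\kappa^{-1}I\preceq H_k\preceq I\qquad\text{for all }k.
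\end{equation}
The upper bound is a normalization. The lower bound is persistent excitation when $\mu=0$, and it holds automatically when $\mu=1/\kappa$. It is convenient to index $H_k$ by all $k\in\Z$. The matrices with $k<0$ are never observed, and may be chosen in any way that satisfies the hypotheses. We call a problem \emph{exact} if $\mu=0$ and $\eta\equiv0$.

For $\chi\ge1$ and $0\le\rho\le1$, let $\Cl(\kappa,\chi,\rho)$ be the class of sequences that satisfy \eqref{eq:PE} and
\begin{equation}\label{eq:class}
R_k\preceq H_k\preceq\chi R_k,\qquad e^{-\rho}R_k\preceq R_{k+1}\preceq e^{\rho}R_k
\end{equation}
for some symmetric matrices $R_k$, which the algorithm does not know. A typical example is $\phi_k=M_k\varphi_k$ with $I\preceq\varphi_k\varphi_k^\top\preceq\chi I$ and $R_k=M_kM_k^\top$. Here an arbitrary well-conditioned signal is seen through an ill-conditioned, slowly changing map.

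Our general measure of variation is defined as follows. For $x\in\ell^2(\Z;\R^N)$ and $0<T\le\infty$, put
\begin{equation}\label{eq:hilbert}
\norm{x}_H^2=\sum_k x_k^\top H_kx_k,\qquad (\Hi_Tx)_k=\sum_{j\ne0}\frac{e^{-|j|/(2T)}}{\pi j}\,x_{k-j}.
\end{equation}
Thus $\Hi_T$ is the discrete Hilbert transform, damped beyond the time scale $T$. The \emph{variation index} $\Lambda_T(H)$ is its operator norm with respect to $\norm{\cdot}_H$. For constant $H_k$, Hilbert's inequality gives $\Lambda_\infty(H)\le1$. For $\Lambda\ge1$ set
\[
\alpha(\Lambda)=1+\frac4\pi\arctan\frac1\Lambda\in(1,2].
\]
Below, $\langle\cdot\rangle_J$ denotes the average over an interval $J$. The following known theorem is used only for part (ii) of Lemma \ref{lem:index}.

\begin{theorem}[\cite{TV,NPTV}]\label{thm:TV}
Let $W$ be a positive definite $N\times N$ matrix function on $\R$, with $W$ and $W^{-1}$ locally integrable. If $\langle W\rangle_J\preceq Q\langle W^{-1}\rangle_J^{-1}$ for all bounded intervals $J$, then the Hilbert transform has norm at most $C(N)Q^{3/2}$ on $L^2(W)$.
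\end{theorem}

\begin{lemma}\label{lem:index}
\textup{(i)} If $H\in\Cl(\kappa,\chi,\rho)$, $T<\infty$ and $2\rho T<1$, then $\Lambda_T(H)\le\sqrt\chi/(1-2\rho T)^2$.

\textup{(ii)} If $H$ satisfies \eqref{eq:PE} and the Muckenhoupt condition
\begin{equation}\label{eq:A2}
\langle H\rangle_J\preceq Q\langle H^{-1}\rangle_J^{-1}\qquad\text{for all finite intervals }J\subset\Z,
\end{equation}
then $\Lambda_T(H)\le C(N,Q)$ for all $T$.
\end{lemma}
The proof is in the Appendix. Neither bound depends on $\kappa$.

\section{The High-order Tuner Algorithm}\label{sec:HT}
The tuner has a step size $\gamma>0$, an exponent $0\le\beta<1$ and a finite time scale $T\ge2$. Define
\begin{equation}\label{eq:gains}
n=\Big\lceil\frac{2\log T}{\gamma}\Big\rceil,\quad h=\frac{\log T}{n},\quad t_i=e^{-ih},\quad a_i=\frac1{1+t_i},\quad b_i=\frac1{1+t_ie^{\beta h}}.
\end{equation}

\begin{algorithm}[H]
\caption{High-order tuner with $n$ momentum states}\label{alg}
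\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta_0$, gains $\gamma,\beta,T,\mu$; set $\vartheta_0^1=\dots=\vartheta_0^n=0$
\FOR{$k=0,1,2,\ldots$}
\STATE \textbf{Receive} $\phi_k,y_{k+1}$, compute $g_k$ from \eqref{eq:g}, and let $v_k^0=g_k$
\STATE $\bar\theta_k\leftarrow\theta_k-\gamma g_k$
\FOR{$i=1,\ldots,n$}
\STATE $v_k^i\leftarrow v_k^{i-1}+\vartheta_k^i$, \quad $\vartheta_{k+1}^i\leftarrow a_iv_k^i-b_iv_k^{i-1}$
\ENDFOR
\STATE $\theta_{k+1}\leftarrow\bar\theta_k-\gamma\sum_{i=1}^n\vartheta_{k+1}^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step uses one gradient and $O(nN)$ further operations. To describe the dynamics, write $x(z)=\sum_kx_kz^k$ for the generating function of a sequence. The inner loop gives $(1-a_iz)v^i(z)=(1-b_iz)v^{i-1}(z)$. Also $\bar\theta_k=\bar\theta_{k-1}-\gamma v_k^n$, with $\bar\theta_{-1}=\theta_0$. Hence $p_k=\bar\theta_k-\theta^*$, $k\ge0$, satisfies
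\begin{equation}\label{eq:loop}
(1-z)P(z)p(z)+\gamma g(z)=P(z)\tilde\theta_0,\qquad P(z)=\prod_{i=1}^n\frac{1-a_iz}{1-b_iz}.
\end{equation}
At frequencies between $1/T$ and $1$, $P(z)$ behaves like $(1-z)^\beta$. The tuner therefore integrates the gradient to the fractional order $1+\beta$, which lies between the orders of gradient descent and of ordinary momentum.

\section{Stability and Convergence}\label{sec:stability}
We first prove an energy bound that holds on every sample path, and then derive convergence rates from it.

\subsection{Stability of the High-Order Tuner Algorithm}
\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:PE} holds and that $\Lambda_T(H)\le\Lambda$, where $\Lambda\ge1$. Run Algorithm \ref{alg} with $\beta+4\gamma\le\alpha(\Lambda)-1$, and put
\begin{equation}\label{eq:lambda}
\lambda=\min\Big\{\frac{\gamma}{4T},\ \frac{\gamma^2T^\beta}{36\kappa}\Big\}.
\end{equation}
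Then for every noise sequence and every $k\ge0$,
\begin{equation}\label{eq:main}
\Big(\sum_{j=0}^k(1+\lambda)^{2j}\tilde\theta_j^\top H_j\tilde\theta_j\Big)^{1/2}
\le\frac{11\sqrt\kappa}{\gamma^2}\norm{\tilde\theta_0}
+\frac7\gamma\Big(\sum_{j=0}^k(1+\lambda)^{2j}\big(\norm{\eta_{j+1}}^2+\mu\norm{\tilde\theta_0}^2\big)\Big)^{1/2}.
\end{equation}
In particular, for an exact problem, $\norm{\tilde\theta_k}\le11\kappa\gamma^{-2}(1+\lambda)^{-k}\norm{\tilde\theta_0}$.
\end{theorem}

The regressors may depend on the estimates and on the noise, as they do in closed loop, provided that the realized sequence satisfies the hypotheses. The proof uses the following frequency inequality, which is proved in the Appendix.

\begin{lemma}\label{lem:freq}
Take the parameters of Theorem \ref{thm:main}. Let $|z|=1$, $z_\lambda=(1+\lambda)z$, $r=e^{-1/(2T)}$, $\sigma=\frac2\pi\arg(1-rz)$ and $\nu=(1-\gamma)/\Lambda$. Then $|P(z_\lambda)|\le2$ and
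\[
\Re\big[(1-z_\lambda)P(z_\lambda)(1-\mathrm i\nu\sigma)^2\big]\ge-\frac{\gamma^2}{2\kappa}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $\gamma\le1/4$. Put $W_k=H_k(I-\gamma H_k)^{-1}$, so that $H_k\preceq W_k\preceq H_k/(1-\gamma)$. From \eqref{eq:g} and $p_k=\tilde\theta_k-\gamma g_k$ we obtain
\begin{equation}\label{eq:gp}
g_k=W_kp_k-(I-\gamma H_k)^{-1}d_k,\qquad\tilde\theta_k=(I-\gamma H_k)^{-1}(p_k-\gamma d_k).
\end{equation}
The poles of $P$ have modulus at least $1+1/T>1+\lambda$. So the convolution $Z$ with symbol $(1-z_\lambda)P(z_\lambda)$ is bounded and causal on $\ell^2$. Write $P(z)=\sum_jP_jz^j$. By \eqref{eq:loop}, the sequence $p^\lambda_j=(1+\lambda)^jp_j$ solves the lower triangular system
\begin{equation}\label{eq:system}
(Z+\gamma W)p^\lambda=f,\qquad f_j=(1+\lambda)^j\big[P_j\tilde\theta_0+\gamma(I-\gamma H_j)^{-1}d_j\big],\quad j\ge0.
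\end{equation}

\emph{Step 1: an a priori estimate.} For every $u\in\ell^2(\Z;\R^N)$,
\[
\norm{\nu\Hi_Tu}_W^2\le\frac{\nu^2\Lambda^2}{1-\gamma}\norm{u}_H^2\le(1-\gamma)\norm{u}_W^2.
\]
Hence every $x\in\ell^2$ can be written as $x=u+\nu\Hi_Tu$. We pair it with $w=u-\nu\Hi_Tu$. Since each $W_k$ is symmetric, the cross terms cancel:
\[
\langle Wx,w\rangle=\norm{u}_W^2-\norm{\nu\Hi_Tu}_W^2\ge\gamma\norm{u}_W^2.
\]
The symbol of $\Hi_T$ is $\sum_{j\ne0}r^{|j|}z^j/(\pi j)=-\mathrm i\sigma$. Parseval's identity and Lemma \ref{lem:freq} therefore give
\[
\langle Zx,w\rangle\ge-\frac{\gamma^2}{2\kappa}\norm{u}^2\ge-\frac{\gamma^2}2\norm{u}_W^2.
\]
By the parallelogram law, $\norm{x}_W\norm{w}_W\le2\norm{u}_W^2$. Thus for $0\le t\le1$ we have $\langle(tZ+\gamma W)x,w\rangle\ge\frac{\gamma^2}4\norm{x}_W\norm{w}_W$. Since $w\ne0$ when $x\ne0$,
\begin{equation}\label{eq:apriori}
\norm{x}_W\le4\gamma^{-2}\norm{(tZ+\gamma W)x}_{W^{-1}}.
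\end{equation}

\emph{Step 2: the causal solution obeys the estimate.} The operators $tZ+\gamma W$ preserve the subspace of $\ell^2$ supported on $j\ge0$. They are uniformly bounded below by \eqref{eq:apriori}, and the one with $t=0$ is invertible on that subspace. By the method of continuity, so is $Z+\gamma W$.

Set $f_j=0$ for $j>k$ and solve \eqref{eq:system} in this subspace. The diagonal blocks $I+\gamma W_j$ are invertible, so the solution agrees with $p^\lambda$ up to time $k$. Therefore $\norm{p^\lambda}_W\le4\gamma^{-2}\norm{f}_{W^{-1}}$, where from now on all sums run over $0\le j\le k$.

\emph{Step 3: the forcing.} Let $S$ denote the square root of the sum on the right of \eqref{eq:main}. Since $H_j=[\phi_j,\sqrt\mu I][\phi_j,\sqrt\mu I]^\top$, we have
\[
d_j^\top H_jd_j\le d_j^\top H_j^{-1}d_j\le\norm{\eta_{j+1}}^2+\mu\norm{\tilde\theta_0}^2.
\]
Lemma \ref{lem:freq} gives $\sum_j(1+\lambda)^{2j}P_j^2\le4$. Hence
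\[
\norm{f}_{W^{-1}}\le2\sqrt\kappa\norm{\tilde\theta_0}+\gamma(1-\gamma)^{-1/2}S.
\]
By \eqref{eq:gp}, the left side of \eqref{eq:main} is at most $\frac43(\norm{p^\lambda}_W+\gamma S)$. Substituting and using $\gamma\le1/4$ proves \eqref{eq:main}. For the last claim, keep only the term $j=k$ and use \eqref{eq:PE}.
\end{proof}

\subsection{Convergence Properties of the High-Order Tuner}
\begin{theorem}\label{thm:rate}
Let $K$ be given by \eqref{eq:K}, and let $\kappa$ be sufficiently large in terms of $\chi$. There is a tuner, depending only on $\kappa,\chi,\rho$, such that for every exact problem in $\Cl(\kappa,\chi,\rho)$, in every dimension,
\[
\norm{\tilde\theta_k}\le11\kappa(\log\kappa)^2\exp\Big(-\frac{ck}{K(\log\kappa)^3}\Big)\norm{\tilde\theta_0},
\]
where $c>0$ is an absolute constant. The tuner is Algorithm \ref{alg} with $n=O(\log^2\kappa)$ if $\rho\le1/(2\log\kappa)$, and gradient descent otherwise.
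\end{theorem}
\begin{proof}
Write $\ell=\log\kappa$ and $\alpha=\alpha(\sqrt\chi)$. If $\rho>1/(2\ell)$, then $K\ge\kappa/(2\ell)$, and gradient descent with unit step contracts by $1-1/\kappa$. Otherwise take
\[
T=\min\Big\{\kappa^{1/\alpha},\frac1{\rho\ell}\Big\},\quad\Lambda=\frac{\sqrt\chi}{(1-2/\ell)^2},\quad\gamma=\frac1\ell,\quad\beta=\alpha(\Lambda)-1-4\gamma.
\]
Then $\beta=\alpha-1-O(1/\ell)$ is nonnegative for large $\kappa$, and Theorem \ref{thm:main} applies by Lemma \ref{lem:index}(i). Since $T\le\kappa$, we have $T^\beta\ge cT^{\alpha-1}$. Moreover $1/T\ge T^{\alpha-1}/\kappa\ge1/(\ell K)$. Hence $\lambda\ge c/(\ell^3K)$, after adjusting $c$.
\end{proof}

\begin{corollary}\label{cor:A2}
For every $N$ and $Q$ there are $\beta,\gamma>0$ with the following property. For all $\kappa\ge4$, Algorithm \ref{alg} with $T=\kappa^{1/(1+\beta)}$, and hence $n=O(\log\kappa)$, reaches relative error $\epsilon$ in $O(\kappa^{1/(1+\beta)}\log(\kappa/\epsilon))$ steps on every exact problem satisfying \eqref{eq:PE} and \eqref{eq:A2}.
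\end{corollary}
\begin{proof}
Take $\Lambda\ge1$ from Lemma \ref{lem:index}(ii) and $\beta=4\gamma=(\alpha(\Lambda)-1)/2$ in Theorem \ref{thm:main}.
\end{proof}

We record three further consequences.

\emph{Noise.} Suppose that the hypotheses of Theorem \ref{thm:main} hold almost surely and that $E\norm{\eta_k}^2\le\sigma_{max}^2$, as in \cite{MCGA}. The noise may be biased and dependent. Let the weights $\pi_j\propto(1+\lambda)^{2j}$, $0\le j\le k$, sum to one. Squaring \eqref{eq:main} gives
\begin{equation}\label{eq:noise}
E\sum_{j=0}^k\pi_j\tilde\theta_j^\top H_j\tilde\theta_j\le\frac{242\kappa}{\gamma^4}(1+\lambda)^{-2k}\norm{\tilde\theta_0}^2+\frac{98}{\gamma^2}\big(\sigma_{max}^2+\mu\norm{\tilde\theta_0}^2\big).
\end{equation}
The averaged prediction error thus reaches a noise floor at the accelerated rate. For fixed $\gamma$, the noise amplification does not depend on $\kappa$.

\emph{No excitation.} Suppose that $R\preceq\phi_k\phi_k^\top\preceq\chi R\preceq I/2$ for a possibly singular $R$, and that there is no noise. Take $\mu=1/\kappa$ and the gains of Theorem \ref{thm:rate} with $\rho=0$. By \eqref{eq:noise}, the averaged loss is $O(\mu\log^2\kappa)\norm{\tilde\theta_0}^2$ after $O(\mu^{-1/\alpha}\log^4\kappa)$ steps. Accuracy $\epsilon$ therefore costs $\tilde O(\epsilon^{-1/\alpha})$ steps. For constant regressors this is the order $\tilde O(\epsilon^{-1/2})$ of \cite{Gaudio}.

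\emph{Nonlinear outputs.} Let $y_{k+1}=F(\phi_k^\top\theta^*)$, where $F$ is known, acts entrywise, and satisfies $0<c\le F'\le1$. The squared loss need not be convex. Its gradient is nevertheless $\phi_kS_k\phi_k^\top\tilde\theta_k$, with $S_k$ diagonal and $c^2I\preceq S_k\preceq I$. So Theorem \ref{thm:rate} holds with $\kappa/c^2$ and $\chi/c^2$ in place of $\kappa$ and $\chi$.

If the variation is larger than assumed, Algorithm \ref{alg} can be unstable. For exact problems, a line search of the type in \cite{GK} removes this risk. Run the algorithm in epochs of $k_0$ steps, where $k_0$ is the least integer with $(1+\lambda)^{k_0}\ge22\kappa/\gamma^2$. If an epoch starts at $\theta_0$ and ends at $\theta_0+\Delta$, reset the momentum states and restart at
\begin{equation}\label{eq:restart}
\theta_0+\frac{\Delta^\top(\theta^*-\theta_0)}{\norm{\Delta}^2}\,\Delta,
\end{equation}
or at $\theta_0$ if $\Delta=0$.

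\begin{proposition}\label{prop:safe}
For exact problems, \eqref{eq:restart} is computable from the measured gradients and losses. For arbitrary regressors with $H_k\preceq I$, the errors at the restarts are nonincreasing and all signals are bounded. The error is at least halved in every epoch whose matrices extend to a sequence satisfying the hypotheses of Theorem \ref{thm:main}.
\end{proposition}
\begin{proof}
The scalars $g_k^\top\theta^*=g_k^\top\theta_k-2L_{k+1}(\theta_k)$ are known. The displacement $\Delta$ is a fixed linear combination of the $g_k$, so passing these scalars through the same recursion yields $\Delta^\top\theta^*$. The point \eqref{eq:restart} is the projection of $\theta^*$ on the line through $\theta_0$ and $\theta_0+\Delta$, and so it is at least as close to $\theta^*$ as either of them. Within an epoch, every state is a linear image of the starting error, with norm bounded in terms of $k_0$ and the gains. The last claim follows from Theorem \ref{thm:main}.
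\end{proof}

\section{Optimality}\label{sec:lower}
\subsection{A Lower Bound for All First-Order Methods}
A \emph{first-order method} chooses $\theta_k$ as a measurable function of a random seed and of the earlier values $L_{j+1}(\theta_j)$ and $\nabla L_{j+1}(\theta_j)$, $j<k$. Its memory and computation are unrestricted. This includes conjugate gradient and quasi-Newton updates. It excludes recursive least squares, which works with the Gram matrices themselves.

\begin{theorem}\label{thm:lower}
For every $\chi\ge1$ there is a constant $C$ with the following property. Let $\kappa\ge C$, $0\le\rho\le1$ and $k_*\ge0$, and let $K$ be given by \eqref{eq:K}. There is a dimension $N$ such that every first-order method satisfies
\[
E\norm{\theta_{k_*}-\theta^*}^2\ge\tfrac12e^{-Ck_*/K}\norm{\theta^*}^2
\]
on some exact problem in $\Cl(\kappa,\chi,\rho)$ with $\theta^*\ne0$. The regressors are fixed in advance and do not depend on the seed.
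\end{theorem}

\begin{proof}
Write $\alpha=\alpha(\sqrt\chi)$. Constants depend only on $\chi$, and $\int$ denotes the mean over $|z|=1$. Let $M\ge2$ be an integer, $q=1-1/M$ and $n_0=k_*+M+1$. On $\R^{n_0}$, with coordinates numbered from $0$, define
\[
x^*_i=q^i,\qquad(Dx)_i=x_i-qx_{i-1},\qquad u^\top Bu=\int|u(z)|^2|1-qz|^{\alpha-2},
\]
where $B$ is symmetric and coordinates with negative index are zero. Then $Dx^*=e_0$. Let $V_k=\operatorname{span}(e_0,\dots,e_{k-1})$. We construct matrices $H_k$, $0\le k\le k_*$, such that
\begin{equation}\label{eq:chain}
H_k(x-x^*)\in V_{k+1}\qquad\text{for all }x\in V_k,
\end{equation}
and extend the sequence by its end values.

\emph{Step 1: distortion.} Let $B_k$ be $B$ with all entries between $\{i\le k\}$ and $\{i>k\}$ set to zero. Put $\psi=(2-\alpha)\pi/2$, so that $\sin\psi=(\chi-1)/(\chi+1)$.

Let $u$ be supported on $\{i\le k\}$ and $v$ on $\{i>k\}$. With $F(z)=(1-qz)^{(\alpha-2)/2}$, the function $v\bar uF^2$ on the circle has only positive Fourier modes, so its mean is zero. Hence
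\[
u^\top Bv=\int v\bar uF^2\big(\bar F/F-\cos\psi\big).
\]
The number $\bar F/F$ has modulus one and argument in $[-\psi,\psi]$, so $|\bar F/F-\cos\psi|\le\sin\psi$. By Cauchy--Schwarz, $|u^\top Bv|\le\sin\psi\,(u^\top Bu\cdot v^\top Bv)^{1/2}$. Therefore $(1-\sin\psi)B_k\preceq B\preceq(1+\sin\psi)B_k$. Setting
\[
A=D^\top BD,\qquad A_k=(1+\sin\psi)D^\top B_kD,
\]
we obtain $A\preceq A_k\preceq\chi A$. For $x\in V_k$, the vector $D(x-x^*)$ is supported on $\{i\le k\}$, and both $B_k$ and $D^\top$ preserve this support. So $A_k$ satisfies \eqref{eq:chain}.

Next, $M^{-\alpha}I\preceq A\preceq CI$. For the lower bound, $x$ is a truncation of the series $(Dx)(z)/(1-qz)$, and $|1-qz|\ge1/M$. For the upper bound, use
\[
(Dx)(z)=(1-qz)x(z)+qx_{n_0-1}z^{n_0}
\]
and $\int|1-qz|^{\alpha-2}\le C$, which holds because $|1-qz|\ge|1-z|/2$ and $\alpha>1$. After division by a constant, $H_k=A_k$ thus belongs to $\Cl(C_1M^\alpha,\chi,0)$.

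\emph{Step 2: drift.} Let $T$ be an integer with $2\le T\le M$. Let $v_k$ be the unit vector along $(x_i^*\mathbf 1_{i\ge k})_i$, and set
\[
R_k=A+T^{-\alpha}(I-v_kv_k^\top),\qquad H_k=A_k+T^{-\alpha}(I-v_kv_k^\top).
\]
Then $R_k\preceq H_k\preceq\chi R_k\preceq CI$. Property \eqref{eq:chain} persists, because for $x\in V_k$ the part of $x-x^*$ on $\{i\ge k\}$ is a multiple of $v_k$.

Let $s_k$ be the $k$th entry of $v_k$. Then $Dv_k=s_ke_k$, and $s_k^2=(1-q^2)/(1-q^{2(n_0-k)})$ is increasing in $k$ and at least $1/M$. Fix any $x\in\R^{n_0}$, and write
\[
c_k=v_k^\top x,\qquad w=x-c_kv_k,\qquad\mathcal E=x^\top R_kx.
\]
Thus $\norm{w}^2\le T^\alpha\mathcal E$. We claim that
\begin{equation}\label{eq:trace}
s_k^2c_k^2\le CT^{\alpha-1}\mathcal E,\qquad x_i^2\le CT^{\alpha-1}\mathcal E\quad(i<k).
\end{equation}
Both bounds use the following consequence of Cauchy--Schwarz, valid for $a\in\ell^2(\Z)$:
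\begin{equation}\label{eq:CS}
\langle a,Dx\rangle^2\le\mathcal E\int|a(z)|^2|1-qz|^{2-\alpha}.
\end{equation}

For the first bound take $a_i=(1-|i-k|/T)_+$. Then $s_kc_k=\langle a,Dx\rangle-\langle a,Dw\rangle$. We have $\norm{a}^2\le T$ and
\[
\int|(1-qz)a(z)|^2\le\big(\sqrt{2/T}+\sqrt T/M\big)^2\le9/T.
\]
By H\"older's inequality, the integral in \eqref{eq:CS} is at most $T^{\alpha/2}(9/T)^{1-\alpha/2}\le9T^{\alpha-1}$. Since $a_{n_0}=0$, summation by parts gives $\langle a,Dw\rangle^2\le9\norm{w}^2/T\le9T^{\alpha-1}\mathcal E$.

For the second bound put $r=1-1/T\le q$ and use the identity
\[
x_i=\sum_{j\ge0}r^j(Dx)_{i-j}+(q-r)\sum_{j\ge0}r^jx_{i-1-j}.
\]
We have $|1-qz|\le2|1-rz|$ and $|1-rz|\ge\max\{1/T,|1-z|/2\}$. By \eqref{eq:CS}, the square of the first term is at most $2\mathcal E\int|1-rz|^{-\alpha}\le CT^{\alpha-1}\mathcal E$. The vectors $x$ and $w$ agree below $k$, so the square of the second term is at most $\norm{w}^2/T$. This proves \eqref{eq:trace}.

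Since $c_{k-1}=s_{k-1}x_{k-1}+(1-s_{k-1}^2)^{1/2}c_k$, it follows that
\begin{gather*}
|x^\top(R_{k-1}-R_k)x|=T^{-\alpha}|c_{k-1}^2-c_k^2|\le2T^{-\alpha}(x_{k-1}^2+s_k^2c_k^2)\le\frac CT\,\mathcal E,\\
\norm{x}^2=c_k^2+\norm{w}^2\le CMT^{\alpha-1}\mathcal E.
\end{gather*}
For $\rho>0$ take $T=\lceil C_2/\rho\rceil$ with $C_2$ large. After division by a constant, and enlarging $C_1$ if necessary, the sequence belongs to $\Cl(C_1MT^{\alpha-1},\chi,\rho)$.

If $\rho>0$ and $\kappa\ge C_1T^\alpha$, use this sequence with $M=\lfloor\kappa T^{1-\alpha}/C_1\rfloor\ge T$. Otherwise use that of Step 1 with $M=\lfloor(\kappa/C_1)^{1/\alpha}\rfloor$. In both cases we have a member of $\Cl(\kappa,\chi,\rho)$ that satisfies \eqref{eq:chain}, and $M\ge K/C$.

\emph{Step 3: hiding the coordinates.} Let $d=10(k_*+1)n_0$ and $N=n_0d$. Identify $\R^N$ with the $n_0\times d$ matrices, on which $H_k$ acts by left multiplication. Fix a unit vector $f\in\R^d$ and put $X^*=x^*f^\top$. Draw a uniformly random orthogonal map $U$ of $\R^N$, and take
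\[
\theta^*=UX^*,\qquad\phi_k=(UH_kU^\top)^{1/2}.
\]
This problem is still in the class.

We give the method additional information. We build subspaces $\mathcal W_k\subset\R^d$, starting from $\mathcal W_0=\{0\}$, and set
\[
E_k=\{xf^\top+X:\ x\in V_k,\ \text{all rows of }X\text{ lie in }\mathcal W_k\}.
\]
We maintain two properties. First, the seed and the information revealed before step $k$ determine $\theta_k$, $\mathcal W_k$ and $U|_{E_k}$. Second, given this information, $U$ is uniform among the orthogonal maps with that restriction.

Write $\theta_k=UX+tu$, where $X\in E_k$ and $u$ is a unit vector orthogonal to $UE_k$, both determined by the past. Then $\xi=U^\top u$ is conditionally uniform on the unit sphere of $E_k^\perp$. Multiply $\xi$ by an independent radius, distributed as the norm of a standard Gaussian vector in $E_k^\perp$, and add an independent standard Gaussian element of $E_k$. The result $\Xi_k$ is a standard Gaussian matrix independent of the past.

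Reveal $\Xi_k$, let $\mathcal W_{k+1}$ be the span of $\mathcal W_k$ and the rows of $\Xi_k$, and reveal $U|_{E_{k+1}}$. Since $\xi\in E_{k+1}$, conditional uniformity persists. Moreover,
\begin{equation}\label{eq:query}
U^\top\theta_k=xf^\top+X',\qquad x\in V_k,\quad\text{all rows of }X'\text{ lie in }\mathcal W_{k+1}.
\end{equation}
This matrix is now known, and \eqref{eq:chain} gives $H_k(U^\top\theta_k-X^*)\in E_{k+1}$. The revealed information therefore determines the gradient and the loss, and hence $\theta_{k+1}$. This completes the induction.

Apply \eqref{eq:query} with $k=k_*$ and consider the rows $i\ge k_*$. We obtain
\[
\norm{\theta_{k_*}-\theta^*}^2\ge\operatorname{dist}(f,\mathcal W_{k_*+1})^2\sum_{i=k_*}^{n_0-1}q^{2i}.
\]
The subspace $\mathcal W_{k_*+1}$ is uniformly distributed and has dimension $d/10$, so the squared distance has mean $9/10$. The sum is at least $(1-e^{-2})q^{2k_*}\norm{\theta^*}^2$, and $q\ge e^{-2/M}$. The claimed bound thus holds on average over $U$, and hence for some fixed $U$.
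\end{proof}

The instances of Step 1 have $\Lambda_T(H)\le\sqrt\chi$ for every $T$. Consequently the function $\alpha(\Lambda)$ in Theorem \ref{thm:main} cannot be increased.

\subsection{The Order Must Grow}
A \emph{time-invariant linear tuner of order $n$} has the form $\theta_k=\theta_0-\sum_{j<k}c_{k-j}g_j$, where the $c_i$ are real and $G(z)=\sum_{i\ge1}c_iz^i$ is rational of degree at most $n$. The heavy-ball and Nesterov methods with constant gains have order two.

\begin{theorem}\label{thm:order}
Let $\chi>1$ and $0<\lambda\le1$. Suppose that a time-invariant linear tuner of order $n$ gives $\norm{\tilde\theta_k}=O((1+\lambda)^{-k})$ on every exact problem in $\Cl(\kappa,\chi,0)$ with $N=2$. Then $\lambda\le C(n,\chi)/\kappa$.
\end{theorem}
\begin{proof}
Constants depend only on $n$ and $\chi$, and we may assume that $\kappa$ is large. Put $\psi=(\chi-1)/(\chi+1)$, $c_0=\min\{1/2,1-\psi\}$ and
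\[
\Omega=\{\zeta\in\mathbb C:\ 1/(c_0\kappa)\le|\zeta|\le c_0,\ |\arg\zeta|\le\psi\}.
\]
Identify $\R^2$ with $\mathbb C$. For $\zeta\in\Omega$ and $x\ne0$, the map $y\mapsto|\zeta|y+(\zeta-|\zeta|)x\bar y/\bar x$ is symmetric, has eigenvalues in $[(1-\psi)|\zeta|,(1+\psi)|\zeta|]$, and sends $x$ to $\zeta x$. So the class contains a sequence along which $g_k=\zeta\tilde\theta_k$, and then
\[
\tilde\theta(z)=\frac{\tilde\theta_0}{(1-z)(1+\zeta G(z))}.
\]
This must be analytic for $|z|<1+\lambda$. Hence $Y(s)=-1/G(1-s)$ omits $\Omega$ on the disc $|1-s|<1+\lambda$, and $Y(0)=0$. Also $Y(1)=\infty$.

Factor $Y(s)=c\prod_j(s-s_j)^{\pm1}$, with at most $2n$ factors, and let $M(r)=|c|\prod_j\max\{r,|s_j|\}^{\pm1}$. Then $\log M$ is piecewise linear in $\log r$, with integer slopes $p$ satisfying $|p|\le n$. Call $r$ \emph{good} if no $|s_j|$ lies in $[r/A,Ar]$. The other radii have logarithmic measure at most $4n\log A$. For a large constant $A$, on every good circle $|s|=r$,
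\[
Y(s)=uM(r)(s/r)^p(1+e(s)),\qquad|e(s)|\le\psi/4,
\]
where $u$ is a constant of modulus one. We make three observations.
\begin{enumerate}
\item $M(\lambda)\le C/\kappa$. Choose a good $r\in[\lambda/C,\lambda)$. If $M(r)>2/(c_0\kappa)$, Rouch\'e's theorem shows that $Y-1/(c_0\kappa)$ has as many zeros in $|s|<r$ as $Y$, hence at least one. This is impossible.
\item $M(1)\ge1/C$. Some circle $|s-1|=r$, with $1/4\le r\le1/2$, stays at distance at least $1/(20n)$ from all $s_j$. On it $|Y|\le CM(1)$. If this bound were below $c_0$, then $Y-c_0$ would have as many zeros as poles inside, hence at least one. This is again impossible.
\item If $r<\sin(\psi/4)$ is good and $2/(c_0\kappa)\le M(r)\le c_0/2$, then $p\le1$. Indeed, the arc $|s|=r$, $|\arg s|\le\pi/2-\psi/4$, lies in the disc. If $p\ge2$, then $\arg Y$ increases by more than $2\pi-2\psi$ along it, so $Y$ meets $\Omega$.
\end{enumerate}
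Clip $M$ to the interval $[2/(c_0\kappa),c_0/2]$. Its logarithm rises by at least $\log\kappa-C$ between $r=\lambda$ and $r=1$. Its slope is at most one, except on a set of bounded logarithmic measure, where it is at most $n$. Thus $\log\kappa\le\log(1/\lambda)+C$.
\end{proof}

\subsection{General Convex Losses}
The stability of the HT extends to general convex losses \cite{Moreu}. Acceleration under bounded distortion does not. The obstruction is related to the error accumulation described in \cite{DGN}.

\begin{proposition}\label{prop:convex}
Let $1<\chi\le2$ and $N\ge1$. There are smooth strongly convex losses $f_k$ on $\R^N$, with common smoothness and convexity constants in the ratio $\kappa=1+40N/(\chi-1)$, with the following properties. They have a common minimizer $\theta^*\ne0$ and minimum value zero, and $f_k\le\chi f_j$ for all $j,k$. Every method with $\theta_k\in\operatorname{span}\{\nabla f_j(\theta_j):j<k\}$ satisfies $\norm{\theta_k-\theta^*}^2\ge(1-k/N)\norm{\theta^*}^2$.
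\end{proposition}
\begin{proof}
Let $\delta=(\chi-1)/20$. With maxima over $0\le i<N$, set
\[
G(x)=\delta\max_i\big(\tfrac78-\tfrac12x_i\big),\qquad G_k(x)=\max\Big\{G(x),\ \delta\max_i(1-x_i-2\delta\mathbf 1_{i>k})\Big\}.
\]
Let $\hat G_k(x)=\min_p\{G_k(p)+\frac12\norm{p-x}^2\}$ be the Moreau envelope, and define $\hat G$ likewise. The envelopes are convex and $1$-smooth. Their gradient $x-p$ is a subgradient of the original function at the minimizing $p$, so $0\le p_i-x_i\le\delta$.

By symmetry, $\hat G+\frac\delta{4N}\norm{\cdot}^2$ has zero gradient at $\theta^*=(1,\dots,1)$. Its minimum $f_*$ is at most $5\delta/8$. Put $f_k=\hat G_k+\frac\delta{4N}\norm{\cdot}^2-f_*$. These losses have the stated condition number.

We have $\hat G_k\ge\hat G$, with equality where $\min_ix_i\ge1/4$. In that region, which contains $\theta^*$, all the $f_k$ coincide. Elsewhere
\[
f_k\ge\tfrac34\delta-\tfrac18\delta^2-\tfrac58\delta\ge\delta/10,\qquad|f_k-f_j|\le2\delta^2.
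\]
Thus $\theta^*$ is a common minimizer and $f_k\le\chi f_j$.

Finally, let $k<N$ and suppose that $x_i=0$ for $i\ge k$. Then $G_k(p)\ge\delta(1-p_k)\ge\delta(1-\delta)$, which exceeds the value of every affine piece with index $i>k$. So $\nabla f_k(x)$ vanishes in those coordinates. By induction, $\theta_k$ is supported on $\{i<k\}$, and the error bound follows.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Accelerated learning with time-varying regressors is possible, and \eqref{eq:K} gives its optimal rate in terms of the size and speed of the variation. The rate is attained by a tuner whose order grows with the condition number, and among time-invariant linear tuners such growth is necessary. The same analysis bounds the effect of noise and covers unexcited regressors and some nonconvex losses.

Several questions remain. The upper and lower rates differ by a factor $\log^3\kappa$. The lower bound requires a large dimension and counts one gradient evaluation per regressor block. The gains depend on bounds for the conditioning and the variation. Finally, the safeguard of Proposition \ref{prop:safe}, which keeps the tuner stable when those bounds fail, is proved only without noise.

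\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:index}]
Let $T<\infty$, $r=e^{-1/(2T)}$ and $w_l=l(1-r)^2r^{l-1}$ for $l\ge1$. Then
\[
\sum_lw_l=1,\qquad r^{|j|}=\sum_lw_l(1-|j|/l)_+.
\]
The operator with kernel $(1-|j|/l)_+/(\pi j)$ is the average of the block diagonal parts of $\Hi_\infty$ over the $l$ partitions of $\Z$ into intervals of length $l$. Hence $\Lambda_T(H)\le\sum_lw_l\Lambda^{(l)}$, where $\Lambda^{(l)}$ is the supremum of the norms of the compressions of $\Hi_\infty$ to such intervals. In particular $\Lambda_T(H)\le\Lambda_\infty(H)$.

(i) On an interval of length $l$ starting at $j$, we have $e^{-\rho(l-1)}R_j\preceq H_k\preceq\chi e^{\rho(l-1)}R_j$. Hilbert's inequality gives $\Lambda^{(l)}\le\sqrt\chi\,e^{\rho(l-1)}$. Summing,
\[
\Lambda_T(H)\le\sqrt\chi\,\frac{(1-r)^2}{(1-re^\rho)^2}.
\]
By concavity of $t\mapsto1-e^{-t}$, we have $1-re^\rho\ge(1-2\rho T)(1-r)$.

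(ii) Condition \eqref{eq:A2} gives $H_j\preceq Q(|j-k|+1)^2H_k$. So a shift by $j$ has norm at most $\sqrt Q(|j|+1)$.

The step function $W(t)=H_{\lfloor t\rfloor}$ satisfies the hypothesis of Theorem \ref{thm:TV} with constant $9Q$. Indeed, an interval of length at least one is covered by unit cells of at most three times its length. On a shorter interval, any two values of $W$ are comparable within a factor $4Q$.

Apply the Hilbert transform to a step function and then average over each cell. The averaging is a contraction of $L^2(W)$. The resulting discrete operator has kernel $0$ at $j=0$ and $1/(\pi j)+O(|j|^{-3})$ elsewhere. It differs from $\Hi_\infty$ in norm by at most $C\sqrt Q\sum_{j\ne0}(|j|+1)|j|^{-3}$, which is finite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freq}]
By conjugation we may assume $\Im z\le0$. Put $s=1-z_\lambda$, so that $\Im s\ge0$ and $\Re s\ge-\lambda\ge-1/(16T)$. Abbreviate $P=P(z_\lambda)$ and $\alpha=\alpha(\Lambda)$. Let
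\[
E=\bigcup_{i=1}^n[t_i,t_ie^{\beta h}]\subset[1/T,1],
\]
which has logarithmic measure $\beta\log T$. By \eqref{eq:gains}, with $t_0=1$,
\begin{equation}\label{eq:P}
P=C_0\exp\Big(-\int_E\frac{dt}{s+t}\Big),\qquad C_0=\prod_{i=1}^n\frac{1+t_ie^{\beta h}}{1+t_i}\le\prod_{i=1}^n\frac{1+t_{i-1}}{1+t_i}\le2.
\end{equation}

\emph{Modulus.} For $t\ge1/T$ we have $\Re(s+t)>0$ and $|s+t|^2\ge|s|^2+t^2/2$. The first fact gives $|P|\le2$. The second gives $|(s+t)^{-1}-t^{-1}|\le\sqrt2\,|s|/t^2$, and hence
\begin{equation}\label{eq:small}
|P|\le2e^{\sqrt2}T^{-\beta}\le9T^{-\beta}\qquad\text{if }|s|\le1/T.
\end{equation}

\emph{Phase.} Take the argument $\arg P=\int_E\Im s\,|s+t|^{-2}\,dt\ge0$ given by \eqref{eq:P}. The derivative of $\log(t/|s+t|^2)$ with respect to $\log t$ is $(|s|^2-t^2)/|s+t|^2$, which has modulus at most $2$. Each interval $[t_i,t_{i-1}]$ has logarithmic length $h\le\gamma/2$, and $E$ occupies a fraction $\beta$ of it. Writing $\omega=\arg(s+1/T)$, we obtain
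\[
\arg P\le\beta e^{2h}\int_{1/T}^1\frac{\Im s}{|s+t|^2}\,dt\le(\beta+2\gamma)\omega.
\]
Now $s+1/T$ is a positive multiple of $1-r'z$, where
\[
r'=\frac{1+\lambda}{1+1/T}\le1-\frac1{2T}\le r.
\]
Since $\arg(1-rz)$ is nondecreasing in $r$, we have $0\le\omega\le\pi\sigma/2\le\pi/2$. Concavity of the arctangent gives
\[
2\arctan(\nu\sigma)\ge(1-\gamma)\sigma\cdot2\arctan(1/\Lambda)\ge(\alpha-1-\gamma)\omega.
\]
Because $\beta+4\gamma\le\alpha-1$, the angle $\Delta=2\arctan(\nu\sigma)-\arg P$ satisfies $\gamma\omega\le\Delta\le\pi/2$.

\emph{Conclusion.} The quantity to be bounded equals
\[
|P|(1+\nu^2\sigma^2)\big(\Re s\cos\Delta+\Im s\sin\Delta\big).
\]
There are three cases.
\begin{enumerate}
\item If $\Re s\ge0$, it is nonnegative.
\item If $\Re s<0$ and $|s|\ge1/T$, then $\Im s\ge1/(2T)$ and $\omega\ge\frac12\arg s\ge\pi/4$. So $\sin\Delta\ge\gamma/2$ and $\Im s\sin\Delta\ge\gamma/(4T)\ge\lambda$. The quantity is again nonnegative.
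\item If $|s|\le1/T$, then \eqref{eq:small} and \eqref{eq:lambda} bound it below by $-18\lambda T^{-\beta}\ge-\gamma^2/(2\kappa)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
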